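# A Minimax Theory of Policy Reconstruction in Structured Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural results in dynamic programming assert that an optimal policy is monotone for some order on the states. This paper determines what such a result is worth when the policy must be reconstructed from black-box action queries. For the coordinatewise order in dimension $d$, the cost is known to be exponential in $\sqrt d$. Multimodular and $L^\natural$-convex models, which include lost-sales inventory and tandem queues, yield monotonicity in the partial sums of the state. We prove that, under nondegenerate log-concave product laws, this replaces $d$ by an effective dimension of order $\log d$. For a fixed number of actions and a fixed small error, the minimax number of queries is $\exp((\log d)^{1/2+o(1)})$, which is unbounded but smaller than every power of $d$. For error $\varepsilon$ between $1/d$ and $1/\sqrt{\log d}$, it is $\exp(\Theta((\log d/\varepsilon)^{2/3}))$. The upper bounds use only passive samples, and the lower bounds hold against adaptive queries. The results extend to several pipelines and many actions.

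## 1 Introduction

The structural theory of dynamic programming describes optimal policies without computing them. Its typical conclusion is that the optimal action moves in one direction as the state increases, so that the action regions are separated by ordered switching surfaces. In one dimension this reduces a policy to a few thresholds. In high dimension it is much less clear how much has been gained.

Pokou (2026) proposed to study this question through reconstruction. An optimal policy is available only as an oracle returning actions, and one asks how many calls are needed to recover it. That paper argues that the cost is governed by the decision boundary rather than by the ambient state space, and that queries should be concentrated near the boundary. It leaves minimax lower bounds and optimal estimators as open problems.

For the coordinatewise order, learning theory gives a discouraging answer: the cost is exponential in $\sqrt d$, even with two actions. Many of the central high-dimensional models of operations research satisfy more, however. Their state lists the contents of the successive stages of a pipeline. The optimal action responds monotonically when a unit is added, and also when a unit is moved to an earlier stage. The policy is then monotone in the *partial sums* of the state.

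The objective of this paper is to find the minimax cost of reconstruction under this structure. Consider $k$ actions and pipelines of lengths $d_1,\dots,d_J$. Let $N(\varepsilon)$ be the number of queries needed to reach disagreement probability $\varepsilon$, and put

$$
L=\sum_{j=1}^J\log_2(2d_j),\qquad \delta=\frac{\varepsilon}{k-1},\qquad 
\Phi=\min\left\{\frac{\sqrt L}{\delta},\ \Big(\frac L\delta\Big)^{2/3}\right\}. \tag{1}
$$

The main result, Theorems 9 and 11, is

$$
c\,\Phi\ \le\ \log N(\varepsilon)\ \le\ C\,\Phi\,\log\big(e+\delta\sqrt L\big). \tag{2}
$$

The lower bound requires $\varepsilon$ to be below a constant and $\delta\sqrt L\ge1/\min_jd_j$. Pipelines of length one give the coordinatewise order and $L=d$. A single pipeline gives $L=\log_2(2d)$. For that case and fixed $k$, (2) has three consequences.

- At fixed accuracy, $d^{o(1)}$ queries suffice, far fewer than the number of state coordinates. No bound independent of $d$ is possible.
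- Polynomially many queries suffice exactly when $\varepsilon$ is at least of order $1/\sqrt{\log d}$.
- Below that threshold, and down to $\varepsilon=1/d$, the exponent is $(\log d/\varepsilon)^{2/3}$ up to a constant factor, for active and passive learners alike.

The proof represents the state as a monotone image of independent Gaussian variables, ordered from coarse to fine. In these coordinates, the decision boundary of every monotone policy has little mass in the fine directions.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 proves the boundary estimate. Section 5 turns it into a compressed representation of all monotone policies. Section 6 proves (2), and Section 7 records its limits.

## 2 Related Literature and Mathematical Positioning

### 2.1 Structured Optimal Policies

Monotone policies arise from increasing differences (Topkis, 1998). For lost-sales inventory with lead times, Morton (1969) showed that the optimal order is more sensitive to recent orders than to older ones. Zipkin (2008) derived this from $L^\natural$-convexity in the partial sums of the state, a property equivalent to multimodularity in the original coordinates (Murota, 2005). The same structure appears in perishable inventory (Chen, Pang and Pan, 2014; Li and Yu, 2014) and in the control of queues in series (Weber and Stidham, 1987; Koole, 2007). These works establish the order structure. They do not measure the information needed to identify a policy that has it.

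### 2.2 Statistical Estimation of Monotone Rules

Bshouty and Tamon (1996) learn monotone Boolean functions from $\exp(O(\sqrt d\log d/\varepsilon))$ samples. Blais et al. (2015) prove a nearly matching lower bound for membership queries. Harms and Yoshida (2022) and Black (2024) treat product spaces, the latter obtaining the sample complexity $\exp(\widetilde\Theta(\min\{k\sqrt d/\varepsilon,d\}))$ for $k$ labels. Chen, Ferreira Pinto, Harms and Servedio (2026) give a proper learner for product laws. These are the best earlier upper bounds we know for the policies studied here. For one pipeline, (2) replaces $d$ by $\log d$ in their exponent.

With binary stages and two actions, our policies are the *regular*, or shifted, Boolean functions. Their exact identification was studied by Boros et al. (1997). It needs exponentially many queries in the worst case, since the underlying order has width of order $2^d/d^{3/2}$ (Stanley, 1980). We know of no earlier minimax theory for approximating this class.

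### 2.3 Origins of the Methods

The Gaussian representation below is the dyadic quantile scheme of Komlós, Major and Tusnády (1975). Its monotonicity rests on an observation of Efron (1965). Caflisch, Morokoff and Owen (1997) used the corresponding Brownian bridge construction to reduce effective dimension in numerical integration. A logarithmic dimension also occurs for the cone of ordered vectors (Amelunxen et al., 2014), which corresponds to the linear rules in our class.

Our boundary masses are the geometric influences of Keller, Mossel and Sen (2012). Their link to Hermite expansions follows Ledoux (1994) and Klivans, O'Donnell and Servedio (2008). The estimator is that of Linial, Mansour and Nisan (1993). The lower bound uses a Poisson version of Talagrand's (1996) random monotone functions, placed in several bands as in Black (2024). The principal new ingredients are the multiscale estimate of Theorem 4 and a construction that matches it at each resolution.

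## 3 Pipeline Geometry and Structural Dynamic Programs

### 3.1 Ordered State Spaces

Fix integers $B\ge1$, $k\ge2$ and $d_1,\dots,d_J\ge1$, and let $d=\sum_jd_j$. The state space is $\mathcal S=\{0,\dots,B\}^d$, where $x_{j,t}$ is the content of stage $t$ of pipeline $j$. The action space is $\mathcal A=\{0,\dots,k-1\}$.

**Definition 1 (Pipeline Order).** For $x\in\mathbb Z^d$ let $W_{j,t}(x)=x_{j,1}+\dots+x_{j,t}$. Write $x\preceq y$ if $W(x)\le W(y)$ in every coordinate. A function is *monotone* if it is nondecreasing for $\preceq$. The class of monotone policies $\mathcal S\to\mathcal A$ is denoted by $\Pi$.

The map $x\mapsto W(x)$ is a bijection of $\mathbb Z^d$, and we use either argument as convenient. A monotone $g\ge0$ on $\mathcal S$ extends monotonically to $\mathbb Z^d$ by $g(x)=\max\{g(y):y\in\mathcal S,\ y\preceq x\}$, with $\max\varnothing=0$.

### 3.2 Monotone Optimal Policies

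A function $\psi$ on $\mathbb Z^n$ is *$L^\natural$-concave* if $(y,z)\mapsto\psi(y-z\mathbf 1)$ is supermodular on $\mathbb Z^{n+1}$. Call a discounted Markov decision process (MDP) $L^\natural$-concave if its optimal state-action value $Q^*$ is the restriction of such a function of $(W,a)$. This implies increasing differences in $(x,a)$ for the order $\preceq$.

**Proposition 1 (Structural Characterization).**

1. If $Q^*$ has increasing differences for $\preceq$, then the largest optimal action defines a policy in $\Pi$.
2. Every $\pi\in\Pi$ is the unique optimal policy of an MDP with monotone rewards, monotone transitions and increasing differences.
3. This MDP can be chosen $L^\natural$-concave if $\pi$ has a monotone extension $\mathbb Z^d\to\mathcal A$ with $\pi(W+\mathbf 1)\le\pi(W)+1$. This condition always holds when $k=2$.

*Proof.* Part 1 is Topkis's theorem. For the other parts, extend $\pi$ to $\mathbb Z^d$ and draw the next state from a fixed law, whatever the current state and action. Then $Q^*$ is the reward plus a constant. Take the reward

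$$
\varrho(W,a)=\pi(W)-|a-\pi(W)|-2k\Big(\sum_iW_i^2+\sum_{i<i'}(W_i-W_{i'})^2\Big)+\Lambda\sum_iW_i ,
$$

where $i,i'$ range over all $d$ coordinates. For large $\Lambda$ it is monotone on $\mathcal S$. The difference $\varrho(W,a)-\varrho(W,a-1)$ equals $1$ if $a\le\pi(W)$ and $-1$ otherwise. This proves part 2.

For part 3, we check that all mixed second differences of $\varrho(W-z\mathbf 1,a-z)$ are nonnegative. Its difference in $a$ is $2\cdot\mathbb 1\{a\le z+\pi(W-z\mathbf 1)\}-1$. This is nondecreasing in $W$ and, by hypothesis, in $z$. For the pairs $(W_i,W_{i'})$ and $(W_i,z)$, the terms involving $\pi$ contribute at least $-4(k-1)$, and the quadratic term contributes $4k$. ∎

Thus $\Pi$ is exactly the class of policies that the monotone theory certifies.

### 3.3 Statistical Learning Model

A mass function $p$ on $\mathbb Z$ is *log-concave* if its support is an interval and $p(y)^2\ge p(y-1)p(y+1)$ for all $y$. Such functions are unimodal, have log-concave tail sums, and are closed under convolution (Hoggar, 1974).

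**Assumption 1 (State Distribution).** Under $\mu$ the coordinates are independent. Each has a log-concave mass function $p$ on $\{0,\dots,B\}$ with $\max p\le K/(B+K)$, where $K\ge1$ is a constant.

The uniform law satisfies this with $K=1$ for every $B$. Nondegenerate truncated geometric and Poisson laws satisfy it for suitable $K$, and the marginals may differ. Throughout, $c$, $C$ and their subscripted variants are positive constants that depend only on $K$.

With $v=1/(12K^2)$, each coordinate satisfies

$$
\max p\le K/B,\qquad 1-\max p\ge v,\qquad \operatorname{Var}(x_i)\ge vB^2 . \tag{3}
$$

For the last bound, add an independent uniform variable on $[0,1]$. The sum has density at most $\max p$, so $\operatorname{Var}(x_i)+1/12\ge1/(12(\max p)^2)$.

**Definition 2 (Reconstruction Complexity).** The risk of an estimate $\widehat\pi$ is $\mathcal R(\widehat\pi)=\mu\{\widehat\pi\ne\pi\}$. Let $N_{\rm act}(\varepsilon)$ be the least $N$ such that some randomized learner, making at most $N$ adaptive queries $x\mapsto\pi(x)$, achieves $\mathbb E\,\mathcal R(\widehat\pi)\le\varepsilon$ for every $\pi\in\Pi$. Define $N_{\rm pas}(\varepsilon)$ likewise, with the queried states drawn independently from $\mu$.

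The learner knows $\mu$ and the order, so $N_{\rm act}\le N_{\rm pas}$.

## 4 Structural Geometry of Monotone Policies

In Sections 4.1–4.3 there is one pipeline, its length $d$ is a power of two, and $W_0=0$. We write $\varphi$ for the standard Gaussian density. The *quantile map* of a law $\lambda$ on $\mathbb Z$ sends $z\in\mathbb R$ to the least $y$ with $\lambda((-\infty,y])\ge\int_{-\infty}^z\varphi$.

### 4.1 Splitting a Block

**Lemma 2 (Splitting Lemma).** Let $X,Y$ be the sums of two disjoint sets of coordinates. For $s$ in the support of $X+Y$, let $\lambda_s$ be the law of $X$ given $X+Y=s$, and let $q(s,\cdot)$ be its quantile map.

1. If $s$ and $s+1$ are in the support of $X+Y$, then $q(s,z)\le q(s+1,z)\le q(s,z)+1$.
2. Suppose that both sets have $m$ elements. If $q(s,\cdot)$ jumps from $y-1$ to $y$ at the point $\zeta$, then
$$\varphi(\zeta)\le CB\sqrt m\,\big(\lambda_s(y-1)+\lambda_s(y)\big).$$

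*Proof.* Log-concavity of the law of $Y$ gives $\lambda_{s+1}(y')\lambda_s(y)\ge\lambda_{s+1}(y)\lambda_s(y')$ for $y<y'$. Hence the conditional law of $X$ increases stochastically with $s$. The same holds for $Y=s-X$. Together these facts give part 1.

For part 2, let $\tau=B\sqrt m$ and let $\bar X$ be the mean of $\lambda_s$. Reveal the summands of $X$ one at a time. If those revealed sum to $u$, and $X'$ is the sum of the others, the conditional mean of $X$ is $s-\mathbb E[Y\mid X'+Y=s-u]$. By part 1 this is a 1-Lipschitz function of $u$. The Azuma–Hoeffding inequality therefore bounds each tail of $X-\bar X$ beyond distance $w$ by $e^{-2w^2/\tau^2}$.

Exchanging $X$ and $Y$ if necessary, assume that $\theta=\lambda_s([y,\infty))\le1/2$. The function $G(u)=-\log\lambda_s([u,\infty))$ is convex on the integers $u\le y$, and $G(y)\ge\log2$. For $y_0=\lfloor\bar X-\tau\rfloor$, the tail bounds give

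$$
G(y_0)\le-\log(1-e^{-2})\le\tfrac12G(y),\qquad 0<y-y_0\le\tau\sqrt{G(y)/2}+\tau+1\le4\tau\sqrt{G(y)} .
$$

By convexity, $G(y)-G(y-1)\ge\sqrt{G(y)}/(8\tau)$. Hence

$$
\lambda_s(y-1)=\theta\big(e^{G(y)-G(y-1)}-1\big)\ge\frac{\theta\sqrt{\log(1/\theta)}}{8\tau}.
$$

Finally, $\theta=\int_\zeta^\infty\varphi$ with $\zeta\ge0$. The standard bounds $\varphi(\zeta)\le(1+\zeta)\theta$ and $\theta\le e^{-\zeta^2/2}$ give $\varphi(\zeta)\le C\theta\sqrt{\log(1/\theta)}$. ∎

### 4.2 A Monotone Gaussian Representation

Let $Z_1,\dots,Z_d$ be independent standard Gaussians, and let $m(t)$ be the largest power of two dividing $t$. For $t=1,2,4,\dots,d$, generate $W_t-W_{\lfloor t/2\rfloor}$ by applying the quantile map of its law to $Z_t$. Then treat the remaining $t$ in decreasing order of $m=m(t)$, setting

$$
W_t=W_{t-m}+q_t\big(W_{t+m}-W_{t-m},\,Z_t\big). \tag{4}
$$

Here $q_t$ is the map of Lemma 2 for the blocks $(t-m,t]$ and $(t,t+m]$. Denote the resulting state by $x(Z)$.

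**Proposition 3 (Monotone Representation).** The state $x(Z)$ has law $\mu$, and each of its partial sums is nondecreasing in each $Z_t$. Suppose that $t$ is not a power of two and that an increase of $Z_t$ raises $W_t$ by one. Then $W_u$ rises by at most one for $|u-t|<m(t)$, and is unchanged for all other $u$.

*Proof.* By the Markov property of partial sums, each step uses the correct conditional law. By Lemma 2(1), the map $(w,w')\mapsto w+q_t(w'-w,z)$ is nondecreasing on its domain. It also commutes with adding the same integer to $w$ and $w'$. So if each argument rises by zero or one, then so does the value. The claims follow by induction along the construction, since no partial sum outside $(t-m(t),t+m(t))$ is generated from one inside. ∎

**Definition 3 (Boundary Mass).** For a monotone function $g$, let $I_t(g)=\mathbb E[g(x(Z))Z_t]$.

By Proposition 3, $I_t(g)\ge0$. If $g$ is an indicator, $I_t(g)$ is the Gaussian surface measure of the part of its boundary normal to the $t$-th axis.

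### 4.3 Boundary Concentration

Let $\ell=\log_2(2d)$, and let $M$ be the least power of two with $M\ge28\ell/v^2$. For a power of two $r\ge1$, define the coarse indices at resolution $r$ by

$$
T_r=\{t\le d:\ t\le Mr\ \text{ or }\ t/m(t)\le r\}.
$$

Then $|T_r|\le(M+\ell)r\le C\ell r$.

**Theorem 4 (Boundary Concentration Theorem).** Every monotone $g:\mathcal S\to\mathbb R$ satisfies

$$
\sum_{t\notin T_r}I_t(g)\le C\sqrt{\frac{\ell\,\operatorname{Var}(g)}{r}} .
$$

*Proof.* We may assume $Mr<d$, since otherwise the sum is empty. In Steps 1–4, $g$ is a monotone function $\mathbb Z^d\to[0,1]$.

Put $\partial_ig(x)=g(x+e_i)-g(x)$. The pipeline order gives $\partial_1g\ge\dots\ge\partial_dg\ge0$. Let $\beta_i=\mathbb E\,\partial_ig$ for $i\le d$ and $\beta_i=0$ for $i>d$. This sequence is nonincreasing.

We use the following averaging inequality twice. Let $U\subseteq\{2,\dots,d\}$ have at least $M/2$ elements. For $i\in U$, let $\xi_i\in[0,1]$ be a function of $x_i$ with mean at least $v$. If $0\le D\le\partial_1g$, then

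$$
\mathbb ED\le\frac{2}{v|U|}\sum_{i\in U}\mathbb E[\xi_iD]+\frac\eta B,\qquad\text{where }\eta=Kd^{-7}. \tag{5}
$$

Indeed, by Hoeffding's inequality the average of the $\xi_i$ is below $v/2$ with probability at most $e^{-v^2M/4}\le d^{-7}$. This event does not involve $x_1$. Moreover, $\mathbb E[\partial_1g\mid x_2,\dots,x_d]\le K/B$ by (3), because the increments of $g$ along a line sum to at most one. Splitting $\mathbb ED$ according to this event gives (5).

*Step 1: from boundary mass to unit transfers.* For $t$ not a power of two, write $m=m(t)$, $t^-=t-m+1$ and $t^+=t+m$. Define

$$
D_t(x)=g(x+e_{t^-}-e_{t^+})-g(x),\qquad D_t'(x)=g(x)-g(x-e_{t^-}+e_{t^+}).
$$

Adding $e_{t^-}-e_{t^+}$ raises $W_u$ by one exactly when $|u-t|<m$.

Fix all the Gaussians except $Z_t$, and let $x^{(y)}$ be the state obtained when $q_t=y$ in (4). The conditional mean of $gZ_t$ is

$$
\sum_y\big(g(x^{(y)})-g(x^{(y-1)})\big)\varphi(\zeta_y),
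$$

where the $\zeta_y$ are the jump points of the quantile map. By Proposition 3, each difference is at most $D_t(x^{(y-1)})$ and also at most $D_t'(x^{(y)})$. Lemma 2(2) then gives

$$
I_t(g)\le CB\sqrt{m(t)}\,\big(\mathbb ED_t+\mathbb ED_t'\big). \tag{6}
$$

Replacing $g$ by $1-g(B\mathbf 1-\cdot)$ and reflecting $\mu$ exchanges the two expectations. This operation preserves monotonicity, the variance and Assumption 1. It therefore suffices to bound the contribution of $D_t$.

*Step 2: a telescoping bound.* We claim that

$$
\mathbb ED_t\le\frac2v\big(\beta_{t^-}-\beta_{t^++M}\big)+\frac\eta B . \tag{7}
$$

We have $0\le D_t\le\partial_{t^-}g$, which settles the case $t^++M>d$.

Otherwise take $U=(t^+,t^++M]$ and $\xi_i=\min\{1,p_i(x_i-1)/p_i(x_i)\}$, where $p_i$ is the mass function of $x_i$. By unimodality, $\mathbb E\xi_i=1-\max p_i\ge v$. For $i\in U$,

$$
\beta_{t^-}-\beta_i=\sum_{y\in\mathbb Z^d}\mu(y-e_i)\big[g(y+e_{t^-}-e_i)-g(y)\big]\ge\mathbb E[\xi_iD_t],
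$$

since the bracket is at least $D_t(y)\ge0$. Now (5) gives (7).

*Step 3: the size of $\beta_s$.* Let $s$ be a power of two with $M\le s\le d$, and take $U=(s/2,s]$. On the support of $p_i$ define

$$
\xi_i(y)=\frac{\operatorname{Cov}(x_i,\mathbb 1\{x_i>y\})}{B^2p_i(y)} .
$$

The numerator lies between $0$ and $B\min\{\mathbb P(x_i>y),\mathbb P(x_i\le y)\}$. By unimodality this minimum is at most $Bp_i(y)$, so $\xi_i\in[0,1]$.

Expanding a function of $x_i$ in the indicators $\mathbb 1\{x_i>y\}$ gives

$$
\mathbb E\xi_i=\frac{\operatorname{Var}(x_i)}{B^2}\ge v,\qquad 
\operatorname{Cov}(g,x_i)=B^2\,\mathbb E[\xi_i\,\partial_ig]\ge B^2\,\mathbb E[\xi_i\,\partial_sg].
$$

Put $\kappa_s=\operatorname{Cov}(g,W_s-W_{s/2})/(B\sqrt s)$. Then

$$
B\beta_s\le\frac{4\kappa_s}{v\sqrt s}+\eta,\qquad\sum_s\kappa_s^2\le\operatorname{Var}(g). \tag{8}
$$

The first bound is (5) with $D=\partial_sg$. The second is Bessel's inequality, since the block sums are independent with variances at most $B^2s$.

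*Step 4: summation.* Each $t\notin T_r$ lies in an interval $(s,2s)$, where $s$ is a power of two with $Mr\le s<d$, and satisfies $m(t)\le s/r$.

Fix $s$ and $m=m(t)$. The windows $[t^-,t^++M)$ begin after $s$, have left endpoints spaced by $2m$, and have length less than $2m+M$. Each integer lies in at most $2+M/m$ of them. Hence the differences $\beta_{t^-}-\beta_{t^++M}$ sum to at most $(2+M/m)\beta_s$.

Summing over the powers of two $m\le s/r$ and using (7) and (8), we obtain

$$
\begin{aligned}
\sum_{t\notin T_r}B\sqrt{m(t)}\,\mathbb ED_t
&\le C\sum_sB\beta_s\big(\sqrt{s/r}+M\big)+d^{3/2}\eta\\
&\le C\sum_s\kappa_s\Big(\frac1{\sqrt r}+\frac M{\sqrt s}\Big)+Cd^2\eta .
\end{aligned}
$$

There are at most $\ell$ values of $s$, and $\sum_sM^2/s\le2M/r\le C\ell/r$. The Cauchy–Schwarz inequality and (6) give

$$
\sum_{t\notin T_r}I_t(g)\le C\sqrt{\ell\operatorname{Var}(g)/r}+Cd^{-5}. \tag{9}
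$$

*Step 5: removal of the additive term.* Now let $g$ be real-valued. By homogeneity, assume that it has mean zero and variance one. Let $g_1$ be its truncation to $[-d^4,d^4]$, and let $S=\sum_{t\notin T_r}Z_t$.

The function $g_1$ is monotone and has variance at most one. Rescaling (9) gives $\mathbb E[g_1S]\le C\sqrt{\ell/r}+C/d$. By Hölder's and Chebyshev's inequalities,

$$
\mathbb E[(g-g_1)S]\le\|g\|_2\;\mathbb P(|g|>d^4)^{1/4}\,\|S\|_4\le2d^{-3/2}.
$$

Since $r\le d$, both error terms are at most $C\sqrt{\ell/r}$. ∎

### 4.4 Several Pipelines

Return to the general model. Append independent uniform dummy stages to each pipeline until its length is a power of two. Monotone functions remain monotone, and $L$ at most doubles.

Generate each pipeline from its own Gaussians, and let $T_r$ now be the union of the coarse indices of all pipelines. Then $|T_r|\le CLr$. Partition the indices into levels $U_0=T_1$ and $U_l=T_{2^l}\setminus T_{2^{l-1}}$ for $l\ge1$.

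**Corollary 5 (Effective Dimension).** Every monotone $f:\mathcal S\to\{0,1\}$ satisfies $\sum_{i\notin T_r}I_i(f)\le C\sqrt{L/r}$. Moreover, for all $l\ge0$,

$$
|U_l|\le CL\,2^l,\qquad\sum_{i\in U_l}I_i(f)\le C\sqrt L\,2^{-l/2}. \tag{10}
$$

*Proof.* Let $g_j$ be obtained from $f$ by averaging over all pipelines except the $j$-th. It is monotone and has the same boundary masses as $f$ in pipeline $j$. By independence, $\sum_j\operatorname{Var}(g_j)\le\operatorname{Var}(f)\le1$. Theorem 4 and the Cauchy–Schwarz inequality give the first claim, and hence (10) for $l\ge1$. For $l=0$, use $\sum_{i\in U_0}I_i(f)\le\|\sum_{i\in U_0}Z_i\|_2=\sqrt{|U_0|}$. ∎

### 4.5 Discussion

The coordinates and their levels depend on $\mu$ and on the order, but not on the policy. At resolution $r$ there are $O(rL)$ coarse coordinates, and all other directions together carry boundary mass $O(\sqrt{L/r})$. The exponent $\Phi$ results from balancing $rL$ against $\sqrt{L/r}/\delta$, subject to $r\ge1$.

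## 5 Geometric Complexity and Decision Compression

### 5.1 From Boundary Mass to Spectral Concentration

Let $h_\alpha$ be the orthonormal Hermite polynomials, and write $\widehat F(\alpha)=\mathbb E[F(Z)h_\alpha(Z)]$.

**Lemma 6 (Spectral Bound).** If $F$ is $\{0,1\}$-valued and nondecreasing in each Gaussian coordinate, then for every $i$,

$$
\sum_\alpha\alpha_i^{1/4}\widehat F(\alpha)^2\le C\,\mathbb E[FZ_i].
$$

*Proof.* By conditioning on the other coordinates and Parseval's identity, it suffices to treat $F=\mathbb 1_{(\zeta,\infty)}$ in one variable. Then $\mathbb E[FZ]=\varphi(\zeta)$.

Let $Z'$ be an independent copy of $Z$, and let $Z^\theta=Z\cos\theta+Z'\sin\theta$. Over one period, $\theta\mapsto Z^\theta$ crosses $\zeta$ twice if $Z^2+Z'^2>\zeta^2$, an event of probability $e^{-\zeta^2/2}$. Otherwise it does not cross. By rotation invariance,

$$
2\sum_n(1-\cos^n\theta)\widehat F(n)^2=\mathbb P\big(F(Z)\ne F(Z^\theta)\big)\le\frac\theta\pi e^{-\zeta^2/2}.
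$$

Taking $\theta=n_0^{-1/2}$ gives $\sum_{n\ge n_0}\widehat F(n)^2\le C\varphi(\zeta)n_0^{-1/2}$. Multiply by $(2n_0)^{1/4}$ and sum over $n_0=1,2,4,\dots$. ∎

### 5.2 Decision Compression

Let $0<\delta<1$. Let $r=2^{l_0}$ be the largest power of two not exceeding $\max\{1,(\delta\sqrt L)^{-2/3}\}$. The minimum in (1) equals its first term exactly when $\delta\sqrt L\ge1$. Checking the two cases gives

$$
\Phi\le\frac{\sqrt{L/r}}{\delta}\le2\Phi,\qquad\frac\Phi2\le rL\le\Phi\max\{1,\delta\sqrt L\},\qquad\Phi\ge\delta^{-2/3}. \tag{11}
$$

**Theorem 7 (Universal Compression Theorem).** There is a linear space $\mathcal V\subseteq L^2(\mu)$ with

$$
\dim\mathcal V\le\exp\big(C\Phi\log(e+\delta\sqrt L)\big)
$$

such that every monotone $f:\mathcal S\to\{0,1\}$ has squared distance at most $\delta/8$ from $\mathcal V$.

*Proof.* Give level $l$ the budget

$$
A_l=C_1\delta^{-1}\sqrt L\;2^{-l/2+|l-l_0|/4}.
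$$

Let $\mathcal K$ be the set of multi-indices $\alpha$ with $\sum_{i\in U_l}\alpha_i^{1/4}\le A_l$ for every $l$.

The function $F(Z)=f(x(Z))$ is nondecreasing in each coordinate, by Proposition 3. Lemma 6, (10) and Markov's inequality give

$$
\sum_{\alpha\notin\mathcal K}\widehat F(\alpha)^2\le\sum_l\frac{C\sqrt L\,2^{-l/2}}{A_l}\le\frac\delta8
$$

when $C_1$ is large. Let $\mathcal V$ be spanned by the functions $\mathbb E[h_\alpha(Z)\mid x]$ for $\alpha\in\mathcal K$, where $x$ is the state without its dummy stages. Conditional expectation fixes $f$ and contracts $L^2$, so $\mathcal V$ has the required approximation property.

It remains to count $\mathcal K$. For any $\theta>0$, the logarithm of the number of admissible restrictions of $\alpha$ to $U_l$ is at most

$$
\theta A_l+|U_l|\,\psi(\theta),\qquad\text{where }\psi(\theta)=\log\sum_{n\ge0}e^{-\theta n^{1/4}} .
$$

Comparison with an integral gives $\psi(\theta)\le\log(1+24\theta^{-4})$. For $\theta\ge1$ we also have $\psi(\theta)\le24e^{1-\theta}$. Put $\Lambda=e+\delta\sqrt L$, and apply (11) in two cases.

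If $l=l_0+u$ with $u\ge0$, then $A_l\le C\Phi2^{-u/4}$ and $|U_l|\le C\Phi\Lambda2^u$. The choice $\theta=\log\Lambda+2u$ gives the bound

$$
C\Phi\big(2^{-u/4}(\log\Lambda+2u)+2^ue^{-2u}\big).
$$

If $l=l_0-u$ with $1\le u\le l_0$, then $\delta\sqrt L<1$. Hence $A_l\le C\Phi2^{3u/4}$ and $|U_l|\le C\Phi2^{-u}$. The choice $\theta=2^{-u}$ gives the bound

$$
C\Phi\big(2^{-u/4}+(1+u)2^{-u}\big).
$$

Summing over the levels yields $\log|\mathcal K|\le C\Phi\log\Lambda$. ∎

A monotone function with values in $[0,1]$ is an average of monotone indicators. The same space therefore approximates every monotone value function normalized to this range.

### 5.3 State Aggregation

**Corollary 8 (Universal Aggregation).** Let $0<\varepsilon<1$. There is a list of at most $CL^2/\delta^2$ partial sums such that every $\pi\in\Pi$ agrees with some function of these sums outside a set of measure $\varepsilon$.

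*Proof.* Take a power of two $r'$ of order $L/\delta^2$, with a sufficiently large constant, and let $T=T_{r'}$. For $F=\mathbb 1\{\pi(x(Z))\ge a\}$, Lemma 6 and Corollary 5 give

$$
\big\|F-\mathbb E[F\mid Z_T]\big\|_2^2\le C\sqrt{L/r'}\le\delta/4 .
$$

In each pipeline, $T$ contains all powers of two. With any other index $t$, it also contains $t\pm m(t)$. Hence $W_T$ is a function of $Z_T$, and $F$ is a function of $W_T$ and the remaining Gaussians. It follows that $\mathbb E[F\mid Z_T]$ is a function of $W_T$.

Conditioning on $W_T$ together with the $J$ totals $W_{j,d_j}$ approximates $F$ at least as well. The partial sums involving dummy stages can then be dropped, by independence. Rounding at $1/2$ errs with probability at most $\delta$. Summing the rounded functions over $a=1,\dots,k-1$ completes the proof. ∎

### 5.4 Discussion

For one pipeline, a fixed number of actions and a fixed accuracy, $O(\log^2d)$ cumulative contents suffice to determine the decision. They can be chosen without knowing the rewards or the transitions.

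## 6 Learning Policy Geometry

### 6.1 Learning Guarantees

**Theorem 9 (Minimax Upper Bound).** Under Assumption 1, for every $0<\varepsilon<1$,

$$
N_{\rm pas}(\varepsilon)\le\exp\big(C\Phi\log(e+\delta\sqrt L)\big).
$$

*Proof.* Let $\psi_1,\dots,\psi_D$ be an orthonormal basis of $\mathcal V$. Draw $N=\lceil8D/\delta\rceil$ states $X_1,\dots,X_N$. For $f_a=\mathbb 1\{\pi\ge a\}$, set

$$
\widehat f_a=\sum_{i=1}^D\Big(\frac1N\sum_{n=1}^Nf_a(X_n)\psi_i(X_n)\Big)\psi_i,\qquad
\widehat\pi=\sum_{a=1}^{k-1}\mathbb 1\{\widehat f_a\ge1/2\}.
$$

Each coefficient is unbiased and has variance at most $1/N$. Hence $\mathbb E\|\widehat f_a-f_a\|_2^2\le\delta/8+D/N\le\delta/4$. Each rounded function errs with probability at most $\delta$, so $\mathbb E\,\mathcal R(\widehat\pi)\le\varepsilon$. The bound on $N$ follows from Theorem 7, since $\log(8/\delta)\le C\Phi$ by (11). ∎

### 6.2 Limits of Active Sampling

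We keep the resolution $r$ of (11).

**Lemma 10 (Dispersed Monotone Coordinates).** Suppose that $\delta\sqrt L\ge1/\min_jd_j$. There are $n\ge rL/8$ positive multiples $Y_1,\dots,Y_n$ of partial sums, with total $H=\sum_iY_i$, such that:

1. $\operatorname{Var}(H)\le\sigma^2$, where $\sigma=2r^{3/2}\sqrt L$;
2. $\mu\{\|Y-y\|_1\le c_1n\}\le e^{-c_1n}$ for every $y\in\mathbb R^n$;
3. $H(W+\mathbf 1)-H(W)\le4Jr/B$.

*Proof.* For each pipeline $j$ and each power of two $s\in[r,d_j]$, select the $\lceil r/2\rceil$ multiples $t$ of $s/r$ in $(s/2,s]$. The corresponding coordinate is $B^{-1}\sqrt{r/s}\;W_{j,t}$.

The hypothesis gives $r\le d_j^{2/3}$. The number of available $s$ in pipeline $j$ is therefore at least $\max\{1,\frac13\log_2d_j\}\ge\frac14\log_2(2d_j)$. Hence $n\ge rL/8$.

Summing a geometric series, the coefficient of $x_{j,i}$ in $H$ is at most $4r^{3/2}/(B\sqrt{\max\{i,r\}})$. Part 1 follows from $\operatorname{Var}(x_{j,i})\le B^2/4$ and $\sum_{i\le d_j}1/i\le\log_2(2d_j)$. Part 3 follows because adding $\mathbf 1$ to $W$ adds one to each $x_{j,1}$.

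For part 2, let $S$ be a sum of $m$ distinct coordinates, and let $S'$ be an independent copy. Then $\mathbb E(S-S')^2\ge2vB^2m$ and $\mathbb E(S-S')^4\le3B^4m^2$. The Paley–Zygmund inequality gives $\mathbb P(|S-S'|\ge B\sqrt{vm})\ge v^2/3$. Consequently,

$$
\sup_u\mathbb P\big(|S-u|<\tfrac12B\sqrt{vm}\big)\le\sqrt{1-v^2/3}\le1-v^2/6 .
$$

List the $Y_i$ pipeline by pipeline, in increasing order of $t$. Each selected $t$ exceeds the previous one, or zero, by at least $s/(2r)$. So, given the earlier coordinates, $|Y_i-y_i|\ge\sqrt v/3$ with probability at least $v^2/6$. The conditional mean of $e^{-|Y_i-y_i|}$ is thus at most $e^{-2c_1}$ for some $c_1>0$. Multiplying these bounds and applying Markov's inequality proves part 2. ∎

**Theorem 11 (Minimax Lower Bound).** Under Assumption 1, there is $\varepsilon_0>0$, depending only on $K$, such that

$$
N_{\rm act}(\varepsilon)\ge e^{c\Phi}\qquad\text{whenever }\varepsilon\le\varepsilon_0\text{ and }\delta\sqrt L\ge1/\min_jd_j .
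$$

If $k=2$ or $J(k-1)\le B\sqrt L$, the bound holds even when the target is promised to be the unique optimal policy of an $L^\natural$-concave MDP.

*Proof.* We construct a random policy that is unpredictable on $k-1$ thin bands. Take $\varepsilon_0\le1/2000$. By (11), $n\ge\Phi/16\ge2$.

*Step 1: the bands.* Put $G=4\sigma/(k-1)$ and $\omega=1000\varepsilon G\le G/2$. For $a=1,\dots,k-1$, band $a$ is the set $\{b_a\le H<b_a+\omega\}$, where $b_a=b_1+(a-1)G$.

Suppose that $b_1$ is uniform on $[\mathbb EH-2\sigma-\omega,\ \mathbb EH-2\sigma+G]$. Then each value within $2\sigma$ of $\mathbb EH$ is covered with probability at least $\omega/(G+\omega)\ge\frac23\cdot1000\varepsilon$. By Chebyshev's inequality these values have mass at least $3/4$. We may therefore fix $b_1$ so that the bands have total mass at least $500\varepsilon$.

Since $\omega=8000\,r^{3/2}\sqrt L\,\delta$, (11) also gives

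$$
n/\omega\ge c\,\Phi . \tag{12}
$$

*Step 2: the random policy.* For $x\in\mathbb Z^d$ consider the simplex

$$
S_a(x)=\Big\{z\in\mathbb R^n:\ z\le Y(x),\ \sum_iz_i=b_a-n\omega\Big\}.
$$

Normalize Lebesgue measure $\nu_a$ on its hyperplane so that

$$
\nu_a(S_a(x))=\Big(1+\frac{H(x)-b_a}{n\omega}\Big)_+^{\,n-1}.
$$

On band $a$ this volume lies in $[1,e]$.

For $x,x'$ in band $a$, the intersection $S_a(x)\cap S_a(x')$ is the simplex below the coordinatewise minimum of $Y(x)$ and $Y(x')$. The coordinates of that minimum sum to at most $b_a+\omega-\frac12\|Y(x)-Y(x')\|_1$. Since $n\ge2$,

$$
\nu_a\big(S_a(x)\cap S_a(x')\big)\le\exp\Big(1-\frac{\|Y(x)-Y(x')\|_1}{4\omega}\Big). \tag{13}
$$

Let $\mathcal P_a$ be independent Poisson processes with intensities $\nu_a$. Set $f_a(x)=1$ if $H(x)\ge b_a+\omega$, or if $H(x)\ge b_a$ and $\mathcal P_a$ meets $S_a(x)$. Otherwise set $f_a(x)=0$. Each $f_a$ is monotone, so $\pi=\sum_af_a$ belongs to $\Pi$. On band $a$ it equals $a-1+f_a$, and outside the bands it is deterministic.

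*Step 3: the information in $N$ queries.* Let $N\le e^{c_2\Phi}$. We have $n\ge\Phi/16$, (12), and $\Phi\ge\varepsilon^{-2/3}$. Choosing first $c_2$ and then $\varepsilon_0$ small therefore ensures that

$$
Ne^{-c_1n}\le\varepsilon,\qquad N\exp\big(1-c_1n/(4\omega)\big)\le\tfrac12 . \tag{14}
$$

Fix the learner's random choices. When it queries a state $x$ in band $a$, reveal all of $\mathcal P_a\cap S_a(x)$, which determines the answer. The simplices $S_a(x)$, $x\in\mathcal S$, cut the hyperplanes into finitely many cells, and these cells carry independent Poisson processes. Hence, given the learner's record, the unrevealed cells retain their original joint law.

Draw an independent test state $X\sim\mu$. Let $E$ be the event that the following three conditions hold:

- $X$ lies in some band $a$;
- $\|Y(X)-Y(x)\|_1>c_1n$ for every queried $x$;
- no revealed point of $\mathcal P_a$ lies in $S_a(X)$.

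This event is determined by $X$ and the record. Given $X$ in band $a$, the process $\mathcal P_a$ misses $S_a(X)$ altogether with probability at least $e^{-e}$. By Lemma 10(2) and (14), the second condition fails with probability at most $\varepsilon$. Therefore

$$
\mathbb P(E)\ge500e^{-e}\varepsilon-\varepsilon\ge31\varepsilon .
$$

On $E$, (13) and (14) show that the unrevealed part of $S_a(X)$ has volume in $[1/2,e]$. Given $X$ and the record, each of the two values of $f_a(X)$ then has probability at least $e^{-e}$. The learner's expected risk, averaged over $\pi$, is thus at least $31e^{-e}\varepsilon>2\varepsilon$. This remains true after averaging over its random choices, so some policy in the support defeats it.

*Step 4: realizability.* For $k=2$, Proposition 1(3) applies directly. If $J(k-1)\le B\sqrt L$, Lemma 10(3) gives

$$
H(W+\mathbf 1)-H(W)\le4Jr/B\le G/2\le G-\omega .
$$

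Two different $f_a$ can both change only if $H$ rises by more than $G-\omega$. Hence $\pi(W+\mathbf 1)\le\pi(W)+1$, and Proposition 1(3) applies again. ∎

### 6.3 Scaling Laws

**Corollary 12 (Reconstruction Regimes).** Consider one pipeline of length $d\to\infty$. Let $k$ and $K$ be fixed, let $B$ be arbitrary, and let $\varepsilon=\varepsilon(d)\le\varepsilon_0$. The following statements hold for both $N=N_{\rm act}(\varepsilon)$ and $N=N_{\rm pas}(\varepsilon)$.

1. If $\varepsilon$ is fixed, then $\log N=\Omega(\sqrt{\log d})$ and $\log N=O(\sqrt{\log d}\,\log\log d)$.
2. $N=d^{o(1)}$ if and only if $\varepsilon\sqrt{\log d}\to\infty$.
3. $N=d^{O(1)}$ if and only if $\varepsilon\sqrt{\log d}$ is bounded away from zero.
4. If $1/d\le\varepsilon\le1/\sqrt{\log d}$, then $\log N=\Theta\big((\log d/\varepsilon)^{2/3}\big)$.

*Proof.* Put $u=\delta\sqrt L$. Then $\Phi=L\min\{u^{-1},u^{-2/3}\}$ with $L=\log_2(2d)$. For $u\ge1/d$, all four statements follow from Theorems 9 and 11. For $u<1/d$, use that $N$ is nonincreasing in $\varepsilon$, and apply Theorem 11 at $u=1/d$. ∎

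### 6.4 Discussion

The upper bound follows the chain

$$
L^\natural\text{-concavity}\ \Longrightarrow\ \text{pipeline order}\ \Longrightarrow\ \text{boundary concentration}\ \Longrightarrow\ \text{compression}\ \Longrightarrow\ \text{reconstruction}.
$$

Theorem 11 shows that little is lost along it. With two actions, the hard policies have a single interface between two order-convex regions. The number of interfaces therefore does not determine the cost of reconstruction within this class. In regime 4 of Corollary 12, the passive sample size is bounded by a fixed power of the optimal number of adaptive queries. Active boundary sampling can improve only the constant in the exponent there.

## 7 Conclusion

Ordering the stages of a pipeline reduces its contribution to the difficulty of policy reconstruction from its length to the logarithm of its length. For one pipeline, this lowers the cost at fixed accuracy from exponential in $\sqrt d$ to subpolynomial in $d$. At finer accuracy it gives the sharp exponent $(\log d/\varepsilon)^{2/3}$.

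The results have three limits. First, for $\delta\sqrt L\gg1$ the bounds in (2) differ by a logarithmic factor, as do the classical bounds for monotone Boolean functions. Second, risk is measured under a product law. The upper bound transfers to any law with density at most $\Lambda$ relative to it, on replacing $\varepsilon$ by $\varepsilon/\Lambda$, but arbitrary occupancy measures are not covered. Third, the lower bound concerns the whole structural class. A particular parametric inventory model may be easier to reconstruct, as may the subclass with convex dominance regions considered by Pokou (2026).
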